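# Optimizing the Least-Squares NOTEARS Objective Takes $d^{4/3}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for the NOTEARS program are judged by how low a score they reach, on the premise that the global minimizer is the right graph. We determine how much data this premise needs. Consider linear models on $d$ nodes with equal noise variances and edge weights at least $\beta$ in absolute value, where $d^{-1/4}\le\beta\le1/2$. We prove that the global minimizer of the unpenalized least-squares score needs $\Theta(d^{4/3}\beta^{-8/3})$ samples to recover a causal order. The upper bound holds for all graphs and all log-concave noise, with no sparsity, eigenvalue or score-gap assumption. The lower bound holds on a well-conditioned Gaussian tree of degree three, on which the global minimizer can misorder 99% of the edges. On a second tree we locate the phase transition exactly. The cause is a form of overfitting created by the search over topological orders. Dividing each residual sum of squares by its degrees of freedom removes it and gives sample complexity $\Theta(d)$ for fixed $\beta$, which no method can improve.

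## 1 Introduction

Given a data matrix $\mathbf X\in\mathbb R^{n\times d}$, the basic NOTEARS program of Zheng et al. (2018) is

$$\min_{W\in\mathbb R^{d\times d}}\ Q(W)=\frac1n\|\mathbf X-\mathbf XW\|_F^2\quad\text{subject to}\quad h(W)=0,\tag{1}$$

where $h$ vanishes exactly on weighted adjacency matrices of directed acyclic graphs (DAGs). For Gaussian noise with equal variances, (1) is maximum likelihood.

Deng et al. (2023) attack (1) with a bi-level algorithm, TOPO, which swaps nodes in a topological order and refits all weights after each swap. In their equal-variance linear experiments they use no penalty, and they reach much lower scores than earlier solvers, even on fully connected graphs. They leave the statistical value of a minimizer to earlier theory. That theory concerns the population score, a fixed dimension, or penalized or restricted estimators under eigenvalue and gap conditions. It does not cover these experiments. We therefore ask: *for which sample sizes is it right to solve (1) as well as possible?*

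The answer depends on a feature of the order-based formulation. The node in position $k$ is regressed on $k-1$ others, so its residual enters the score with weight about $1-k/n$. Sample noise variances fluctuate by $n^{-1/2}$, and the optimizer profits by placing the larger ones late. Moving about $d$ nodes by about $d$ positions gains

$$d\cdot\frac dn\cdot\frac1{\sqrt n}=\frac{d^2}{n^{3/2}}.$$

The true graph may forbid such a rearrangement, while a wrong graph permits it at a population cost of order $\beta^4$. We show that this competition determines the worst-case sample complexity.

**Contributions.**

1. We give an exact decomposition of the score of an order (Lemma 1). It implies that $O(d^{4/3}\beta^{-8/3}+d\beta^{-4})$ samples make every near-minimizer of (1) correctly ordered, however dense or ill-conditioned the model is (Theorem 1).
2. We prove a matching lower bound on a tree of degree three (Theorem 2), and find the exact threshold constant on another tree (Theorem 3). Below the threshold, every sufficiently accurate solver returns a wrong order.
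3. We show that a degrees-of-freedom correction, which adds no cost to TOPO, attains the optimal linear rate in $d$. It also provides a computable certificate that an order is correct (Theorem 4 and Proposition 1).

## 2 Related Work

Work on optimizing (1) includes Wei et al. (2020), Bello et al. (2022) and Deng et al. (2023). Chang and Kim (2025) study local optima of the population score over orders. Our results concern the objective and apply to any solver. Reisach et al. (2021) show that least squares is sensitive to rescaling of the variables. The failure found here has a different source, since our models have exactly equal noise variances.

Peters and Bühlmann (2014) proved identifiability under equal variances, and Loh and Bühlmann (2014) showed that the true DAG minimizes the population least-squares score. Finite-sample guarantees for penalized or Bayesian score-based estimators appear in van de Geer and Bühlmann (2013), Aragam et al. (2019), Chang et al. (2024) and Deng et al. (2026). A standard tool in this literature is that the product of the residual variances does not depend on the order. Lemma 1 starts from the same fact.

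Other methods build an order one node at a time without optimizing a global score (Ghoshal and Honorio, 2018; Chen et al., 2019). Lemma 2 uses their characterization of sinks. For in-degree $q$, bounded eigenvalues and fixed $\beta$, Gao et al. (2022) obtain the minimax rate $q\log(d/q)$. Daskalakis et al. (2025) remove the condition number bound for methods of this type. Gao et al. ask whether score-based methods are also sample optimal. We answer this negatively for (1) and determine its rate.

## 3 Notation and Background

The letters $c,C$ denote positive absolute constants, whose values may change between occurrences.

### 3.1 Linear DAG models

The rows of $\mathbf X$ are independent copies of $X=B^\top X+z$, where $B$ is the weighted adjacency matrix of a DAG. The coordinates of $z$ are independent and centered, with log-concave densities and a common variance. Centered Gaussian, exponential and Gumbel noise all qualify. A common rescaling does not change the minimizers of (1), so we take the variance to be one. With $A=(I-B)^{-1}$ and noise matrix $\mathbf Z$,

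$$\mathbf X=\mathbf ZA,\qquad \Sigma=\operatorname{Cov}(X)=A^\top A.$$

We write $\mathbf x_j,\mathbf z_j$ for columns. For $0<\beta\le1$, let $\mathcal M(d,\beta)$ be the class of these models in which every nonzero $|B_{ij}|$ is at least $\beta$. Degrees and weights are not bounded above.

### 3.2 Score functions

An order is a permutation $\pi$ of $[d]$, with prefixes $S_k=\{\pi(1),\dots,\pi(k)\}$. It is *valid* if it is a topological sort of $B$.

Let $W_\pi$ be obtained by regressing each column $\mathbf x_{\pi(k)}$ on the columns in $S_{k-1}$, and let $\mathrm{RSS}_k(\pi)$ be the residual sum of squares. Put

$$Q(\pi)=Q(W_\pi)=\frac1n\sum_{k=1}^d\mathrm{RSS}_k(\pi),\qquad Q_{\min}=\min_\pi Q(\pi).$$

For $n\ge d$, the matrix $\mathbf X$ has full column rank almost surely. The solutions of (1) are then the matrices $W_\pi$ with $Q(\pi)=Q_{\min}$.

Let $v_k=v_k(\pi)$ be the residual variance of the corresponding population linear regression. Define

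$$n_k=n-k+1,\qquad r_k=\frac{\mathrm{RSS}_k}{n_k},\qquad u_k=\frac{r_k}{v_k}.$$

**Definition 1.** The sample complexity $N(d,\beta)$ of (1) is the least $n_0$ such that, for all $n\ge n_0$ and all models in $\mathcal M(d,\beta)$, with probability at least $0.9$ every minimizer of $Q(\pi)$ is valid.

### 3.3 Probabilistic tools

We use four published results. In the first three, $z$ has independent centered log-concave coordinates of variance one.

- **(F1)** If $n\ge d$, then $\|\mathbf Z^\top\mathbf Z/n-I\|_{\rm op}\le C\sqrt{d/n}$ with probability at least $1-Ce^{-c\sqrt d}$ (Adamczak et al., 2011).
- **(F2)** For symmetric $P$, $\mathbb E(z^\top Pz-\operatorname{Tr}P)^4\le C\|P\|_F^4$ (Whittle, 1960). This applies because the coordinates have bounded eighth moments.
- **(F3)** For 1-Lipschitz $\phi$, $\mathbb E\exp(c|\phi(z)-\mathbb E\phi(z)|)\le C$. Each coordinate satisfies a Poincaré inequality with an absolute constant (Bobkov, 1999). This property tensorizes and implies exponential concentration (Ledoux, 2001).
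- **(F4)** For Gaussian noise, $n\ge d$ and any fixed order, the $u_k$ are independent and $n_ku_k\sim\chi^2_{n_k}$. This is the Bartlett decomposition (Muirhead, 1982).

## 4 Sample Complexity: The Cost of Optimizing over Orders

All proofs are in Appendix B.

### 4.1 An exact decomposition of the score

Let $\psi(x)=x-1-\log x\ge0$. For $S\subseteq[d]$, define

$$f(S)=\log\det\Sigma_{SS},\qquad \nu(S)=\log\det(\mathbf X_S^\top\mathbf X_S)-f(S)-\sum_{k\le|S|}\log n_k.$$

By Gram–Schmidt, along any order,

$$f(S_k)=\sum_{j\le k}\log v_j,\qquad \nu(S_k)=\sum_{j\le k}\log u_j.\tag{2}$$

**Lemma 1.** *Let $n\ge d$. There is a number $Q_0$, depending on the data but not on $\pi$, such that*

$$Q(\pi)=Q_0+\sum_{k=1}^d\frac{n_k}{n}\psi(r_k)+\frac1n\sum_{k=1}^df(S_k)+\frac1n\sum_{k=1}^d\nu(S_k).\tag{3}$$

**Lemma 2.** *For every model in $\mathcal M(d,\beta)$ and every $S$, we have $f(S)\ge0$. If $\pi$ is valid, then all $v_k=1$. If $\pi$ is invalid, then some $v_k\le(1+\beta^2)^{-1}$.*

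Only the last sum in (3) can be negative. It carries a factor $1/n$, and controlling it requires a bound over $2^d$ sets rather than $d!$ orders.

**Lemma 3.** *If $n\ge Cd$, there is an event $\mathcal E$ of probability at least $1-Ce^{-c\sqrt d}$ on which the bound in (F1) holds and*

$$\max_{\pi,k}|u_k(\pi)-1|\le C\sqrt{d/n},\qquad \max_S|\nu(S)|\le Cd/\sqrt n.$$

The constants do not depend on $B$.

### 4.2 Analysis

Write $\delta=C\big(e^{-c\sqrt d}+d/(n\beta^4)\big)$.

**Theorem 1 (Upper bound).** *Let $n\ge C(d^{4/3}\beta^{-8/3}+d\beta^{-4})$. For every model in $\mathcal M(d,\beta)$, the following hold with probability at least $1-\delta$.*

*(i) Every invalid order satisfies $Q(\pi)\ge Q_{\min}+\beta^4/128$.*

*(ii) Let $\tau=1+\max_i\sum_jB_{ij}^2$. If also $n\ge C\tau d/\beta^2$, then for every valid $\pi$, thresholding $W_\pi$ at $\beta/2$ returns exactly the true graph.*

The first term in this sample size is necessary even for very simple graphs.

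**Theorem 2 (Lower bound).** *Let $d\ge C$ and $d^{-1/4}\le\beta\le1/2$. There is a Gaussian model in $\mathcal M(d,\beta)$ whose graph is a directed tree of maximum degree three, whose covariance eigenvalues lie in $[1/3,12]$, and which has the following property. Whenever*

$$2d\le n\le c\,d^{4/3}\beta^{-8/3},$$

*with probability at least $1-C/d$:*

*(i) Every valid order satisfies $Q(\pi)\ge Q_{\min}+c\,d^2/n^{3/2}$.*

*(ii) If also $n\ge Cd^{4/3}$, then every minimizing order places the child before the parent on at least $0.99d$ of the $d-1$ edges.*

The range in (ii) is nonempty once $\beta$ is below an absolute constant. For $\beta=d^{-1/4}$, it extends up to $n=cd^2$. The misordered edges counted in (ii) all have weight $1/2$, and no threshold can restore them.

Since $d\beta^{-4}\le d^{4/3}\beta^{-8/3}$ when $\beta\ge d^{-1/4}$, the two theorems match.

**Corollary 1.** *For $d\ge C$ and $d^{-1/4}\le\beta\le1/2$,*

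$$c\,d^{4/3}\beta^{-8/3}\le N(d,\beta)\le C\,d^{4/3}\beta^{-8/3}.$$

The constants in Theorem 2 are crude. The next example has an exact threshold.

**Example 1 (Broom).** Let $d=2\ell$ and use Gaussian noise. Take a path $1\to\cdots\to\ell$, an edge $\ell\to o$, and $\ell-1$ leaves that are children of $o$. The edge $\ell\to o$ has weight $\beta$, and all other edges have weight $1/2$. Put

$$a_j=1+\beta^2\sum_{i=0}^{j-1}4^{-i},\qquad \Delta(\beta)=\psi(a_\infty)+\sum_{j\ge0}\psi\Big(\frac{a_j}{a_{j+1}}\Big),\qquad \kappa_*(\beta)=\big(4\sqrt\pi\,\Delta(\beta)\big)^{-2/3}.$$

Under a square root, $\pi$ always denotes the numerical constant.

**Theorem 3 (Phase transition).** *Fix $\beta\in(0,1/2]$ in Example 1, and let $d\to\infty$ with $n/d^{4/3}\to\kappa\in(0,\infty)$.*

*(i) If $\kappa<\kappa_*(\beta)$, then with probability tending to one no minimizing order is valid.*

*(ii) If $\kappa>\kappa_*(\beta)$ and $\beta$ is below an absolute constant, then with probability tending to one every minimizing order is valid.*

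**Remark 1.** When all weights equal $1/2$, we have $\Delta\approx0.070$ and $\kappa_*\approx1.6$. Thus the asymptotic failure occurs with a moderate constant, at weights within the range simulated by Deng et al. (2023).

### 4.3 A corrected score

The last two sums in (3) arise because the weights $n_k/n$ depend on position. We therefore replace $Q$ by

$$R(\pi)=\sum_{k=1}^d\frac{\mathrm{RSS}_k(\pi)}{n-k+1}.$$

Each summand is the classical variance estimate of linear regression. The inner solution $W_\pi$ is unchanged, so TOPO only needs to change how it compares two orders.

The geometric mean $\hat\sigma^2=(\prod_kr_k)^{1/d}$ does not depend on $\pi$. Hence minimizing $R$ is the same as minimizing the computable, scale-free quantity

$$\Lambda(\pi)=R(\pi)/\hat\sigma^2-d\ \ge0.$$

**Theorem 4.** *Let $n\ge Cd\beta^{-4}$. For every model in $\mathcal M(d,\beta)$, with probability at least $1-\delta$,*

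$$\min_\pi\Lambda(\pi)\le\beta^4/128\qquad\text{and}\qquad\Lambda(\pi)\ge\beta^4/32\quad\text{for every invalid }\pi.$$

In particular, every minimizer of $R$ is valid. On the same event, $\Lambda(\pi)<\beta^4/32$ certifies the validity of an order returned by any algorithm, including one that was run on the same data.

**Proposition 1.** *If $n\le d-2$, then for every method that outputs an order, the infimum over Gaussian models in $\mathcal M(d,\beta)$ of the probability of a valid output is at most $1/2$.*

For fixed $\beta$, the corrected score therefore has the minimax rate $\Theta(d)$ for order recovery on $\mathcal M(d,\beta)$.

### 4.4 Comparison to previous work

The usual analysis of a score-based estimator bounds the error in each residual variance and compares the total with a population gap. Summing the first bound of Lemma 3 in this way would require $n\gtrsim d^3$ for fixed $\beta$. The decomposition (3) shows that most of this error is common to all orders.

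Some earlier guarantees assume a constant gap *per node*, for example Assumption A′ of Chang et al. (2024). For a nonempty graph with bounded marginal variances, that gap is $O(1/d)$. Indeed, some valid order has a parent next to its child, and exchanging them changes only two residual variances. Theorem 1 has no such assumption. The recent guarantee of Deng et al. (2026) covers penalized generalized linear models, but requires eigenvalue and gap conditions and $n\gtrsim d^4$ up to logarithms.

For fixed $\beta$, the algorithm of Gao et al. (2022) learns the tree in Theorem 2 from $O(\log d)$ samples. The data thus determine that graph long before the solution of (1) does.

## 5 Conclusion

For fixed signal strength, exact minimization of the least-squares NOTEARS objective is reliable on all equal-variance linear models in our class precisely when $n$ is at least of order $d^{4/3}$. With fewer samples, optimizing more accurately can force a wrong answer. Searching over orders makes a simple correction available, and the corrected score has the optimal dependence on $d$.

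Our results concern the unpenalized linear objective and do not bound the number of iterations of TOPO. We have not determined $N(d,\beta)$ for $\beta\ll d^{-1/4}$, nor the best dependence on $\beta$ in Theorem 4.

---

# Supplementary Material

## A Model Details

We define the tree of Theorem 2. Let

$$m=\lfloor d/20000\rfloor,\qquad\rho=\lfloor m/1000\rfloor,\qquad\ell=d-2m.$$

The *spine* is the path $1\to\cdots\to\ell$. The edge $j\to j+1$ has weight $\sqrt{w_j}$, where

$$w_j=\beta^2+\Big(\frac14-\beta^2\Big)\min\Big\{1,\frac{j-1}\rho,\frac{\ell-1-j}\rho\Big\}.$$

The $2m$ nodes $\ell-\rho-2m+1,\dots,\ell-\rho$ are *hubs*. Each hub has one further child, called a *leaf*, attached with weight $1/2$. The nodes fall into three sets:

- $H$, the first $\rho$ and last $\rho$ spine nodes;
- $K$, the hubs and their leaves;
- $D=\{\rho+1,\dots,\ell-\rho-2m\}$, the rest of the spine.

All edges within $D\cup K$ have weight $1/2$. Each column of $B$ has at most one nonzero entry, so $BB^\top$ is diagonal, with entries at most $1/2$. Thus $\|B\|_{\rm op}\le2^{-1/2}$, and the eigenvalues of $\Sigma$ lie in $[1/3,12]$.

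In a valid order, all leaves follow $D$. If the spine is reversed, each leaf may be placed before or after $D$ at no further population cost. The slowly varying weights make the reversal cheap.

## B Proofs of Technical Results

We use the elementary facts

$$\psi(x)\ge\frac{(x-1)^2}{2\max(1,x)},\qquad\psi(x)\le(x-1)^2\quad(x\ge\tfrac12),\tag{4}$$

$$\psi(uv)=\psi(u)+\psi(v)+(u-1)(v-1).\tag{5}$$

By (4), $(u-1)^2\le4\psi(u)$ for $u\le2$, and $u-1\le4\psi(u)$ for $u>2$. Together with (5), this gives

$$\psi(uv)\le3\psi(u)+2(v-1)^2\qquad(u>0,\ \tfrac34\le v\le\tfrac43).\tag{6}$$

### B.1 Proof of Lemma 1

We have $Q(\pi)=n^{-1}\sum_kn_kr_k$ and $r_k=1+\psi(r_k)+\log r_k$. By (2), $g_k:=f(S_k)+\nu(S_k)$ equals $\sum_{j\le k}\log r_j$. Since $n_k=(n-d)+(d-k+1)$,

$$\sum_kn_k\log r_k=(n-d)g_d+\sum_kg_k.$$

Thus (3) holds with $Q_0=n^{-1}\big(\sum_kn_k+(n-d)g_d\big)$. This does not depend on $\pi$, because $S_d=[d]$. ∎

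### B.2 Proof of Lemma 2

In a valid order, $A$ is triangular with unit diagonal, so $\det A_{SS}=1$ for every $S$. Since $\Sigma_{SS}=A_{\cdot S}^\top A_{\cdot S}\succeq A_{SS}^\top A_{SS}$, we get $f(S)\ge0$. For valid $\pi$, the $k$th population residual is $z_{\pi(k)}$, so $v_k=1$.

For invalid $\pi$, take the largest $k$ such that $i=\pi(k)$ has a child in $S_{k-1}$, and put $S=S_k$. No node outside $S$ has a child in $S$. Hence $X_S=B_{SS}^\top X_S+z_S$, and $(\Sigma_{SS})^{-1}=(I-B_{SS})(I-B_{SS})^\top$. Its $(i,i)$ entry is

$$1/v_k=1+\sum_{j\in S}B_{ij}^2\ge1+\beta^2.\qquad∎$$

### B.3 Chi-squared estimates

**Lemma 4.** *Let $n\ge\max(2d,64)$ and $s\le d$. Let $U_1,\dots,U_s$ be independent, with $U_i\sim\chi^2_{N_i}/N_i$ and $n/2\le N_i\le n$. Then:*

*(a) $\mathbb P\big(|\sum_i\log U_i|>12y/\sqrt n\big)\le2e^{-2y}$ for $y\ge s$.*

*(b) $\mathbb P\big(\max_j|\sum_{i\le j}\log U_i|>y/\sqrt n\big)\le64d/y^2$ for $y\ge32d/\sqrt n$.*

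*(c) $\mathbb P\big(\sum_i\psi(U_i)>y\big)\le3^de^{-ny/8}$ for $y>0$.*

*Proof.* For $U\sim\chi_N^2/N$, let

$$\varphi_N(\lambda)=\log\mathbb EU^\lambda=\log\Gamma(N/2+\lambda)-\log\Gamma(N/2)-\lambda\log(N/2).$$

Then $\varphi_N(0)=\varphi_N(1)=0$. For $|\lambda|\le N/4$,

$$0\le\varphi_N''(\lambda)=\sum_{j\ge0}(N/2+\lambda+j)^{-2}\le8/N.\tag{7}$$

By Rolle's theorem, $|\varphi_N'(0)|\le8/N$. Hence $|\mathbb E\log U|$ and $\operatorname{Var}(\log U)$ are at most $8/N$, and $\varphi_N(\lambda)\le(8|\lambda|+4\lambda^2)/N$.

In particular $\varphi_{N_i}(\pm\sqrt n)\le10$, and Markov's inequality gives (a). In (b), the partial sums have means at most $16d/n\le y/(2\sqrt n)$ in absolute value, and the total variance is at most $16d/n$. Kolmogorov's maximal inequality gives the claim.

For (c), the two Chernoff bounds for $\chi_N^2$ give $\mathbb P(N\psi(U)/2>t)\le2e^{-t}$. Integrating yields $\mathbb Ee^{N\psi(U)/4}\le3$. Now use $N_i\ge n/2$ and Markov's inequality. ∎

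Suppose the noise is Gaussian, and fix disjoint sets $F,J\subseteq[d]$. For fixed $T\subseteq J$, (F4) shows that $\nu(F\cup T)-\nu(F)$ is a sum of $|T|$ such logarithms. Part (a) and a union bound give

$$\mathbb P\Big(\max_{T\subseteq J}|\nu(F\cup T)-\nu(F)|>\frac{12|J|}{\sqrt n}\Big)\le2e^{-|J|}.\tag{8}$$

### B.4 Proof of Lemma 3

Let $\eta=C\sqrt{d/n}$. On the event in (F1), for every $w$,

$$(1-\eta)w^\top\Sigma w\le\|\mathbf Xw\|^2/n\le(1+\eta)w^\top\Sigma w.$$

Minimize over $w$ supported on $S_k$ with $w_{\pi(k)}=1$. This gives $|\mathrm{RSS}_k/(nv_k)-1|\le\eta$. The bound on $u_k$ follows because $1\le n/n_k\le1+2d/n$.

For Gaussian noise, the bound on $\nu$ is (8) with $F=\emptyset$ and $J=[d]$. We transfer it to log-concave noise by Lindeberg's method, replacing one sample at a time.

Fix a nonempty $S$. The matrix $V=A_{\cdot S}\Sigma_{SS}^{-1/2}$ has orthonormal columns, and

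$$\nu(S)=\log\det(V^\top\mathbf Z^\top\mathbf ZV)-\sum_{k\le|S|}\log n_k.$$

**Step 1: One sample.** For a deterministic matrix $0\preceq P\preceq(4/n)I$, define

$$L_P(x)=\log(1+x^\top Px)-\log(1+\operatorname{Tr}P).$$

We claim that, for a small absolute constant $c_0$,

$$\mathbb E\exp\big(\lambda L_P(V^\top z)\big)\le e^{Cd/n}\qquad\text{for }\lambda=\pm c_0\sqrt n.\tag{9}$$

Write $L=L_P(V^\top z)$ and $q=z^\top VPV^\top z-\operatorname{Tr}P$. Then $\mathbb Eq=0$, and (F2) gives $(\mathbb Eq^4)^{1/2}\le Cd/n^2$. The first two derivatives of $\log(1+\cdot)$ are bounded by one in absolute value on $[0,\infty)$. Therefore

$$|L|\le|q|,\qquad|\mathbb EL|\le\mathbb Eq^2/2\le Cd/n^2.$$

Moreover,

$$\|\nabla L_P(x)\|=\frac{2\|Px\|}{1+x^\top Px}\le\|P\|_{\rm op}^{1/2}\le\frac2{\sqrt n}.$$

So (F3) and the bound on $\mathbb EL$ give $\mathbb Ee^{2|\lambda L|}\le C$. By Taylor's theorem and Cauchy–Schwarz,

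$$\mathbb Ee^{\lambda L}\le1+|\lambda\,\mathbb EL|+\frac{\lambda^2}2(\mathbb EL^4)^{1/2}(\mathbb Ee^{2|\lambda L|})^{1/2}\le1+Cd/n.$$

This proves (9), which holds in particular for Gaussian $z$.

**Step 2: Replacement.** Let $\mathbf Z'$ be an independent standard Gaussian $n\times d$ matrix, and define $\nu'$ from it as $\nu$ is defined from $\mathbf Z$. Let $x_i,x_i'$ be the rows of $\mathbf ZV,\mathbf Z'V$, written as column vectors. Put

$$M_i=\sum_{j<i}x_jx_j^\top+\sum_{j>i}x_j'x_j'^\top.$$

Set $P_i=M_i^{-1}$ if $M_i\succeq(n/4)I$, and $P_i=0$ otherwise.

By (F1), with probability at least $1-Ce^{-c\sqrt d}$, the first $\lfloor n/2\rfloor$ rows of $\mathbf Z$ and the last $\lfloor n/2\rfloor$ rows of $\mathbf Z'$ both have Gram matrix at least $(n/4)I$. Each $M_i$ includes one of these two blocks. On this event, $P_i=M_i^{-1}$ for all $i$ and all $S$. The matrix determinant lemma and telescoping then give

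$$\nu(S)-\nu'(S)=\sum_iL_{P_i}(x_i)-\sum_iL_{P_i}(x_i').$$

Given $\mathbf Z'$, the matrix $P_i$ depends only on $x_1,\dots,x_{i-1}$. Successive conditioning in (9) yields $\mathbb E\exp(\lambda\sum_iL_{P_i}(x_i))\le e^{Cd}$. Given $\mathbf Z$, the matrix $P_i$ depends only on $x_{i+1}',\dots,x_n'$, so conditioning in reverse order gives the same bound for the second sum.

Each sum therefore exceeds $Cd/\sqrt n$ in absolute value with probability at most $2e^{-2d}$. A union bound over $S$, together with the Gaussian bound for $\nu'$, completes the proof. ∎

### B.5 Proofs of Theorems 1 and 4

Under either hypothesis, we may assume that $n\ge2d$ and that $|u_k(\pi)-1|\le\beta^2/8$ on $\mathcal E$.

Fix a valid order $\pi^*$. Then $\mathrm{RSS}_k(\pi^*)=\|\Pi\mathbf z_{\pi^*(k)}\|^2$, where $\Pi$ is a projection of rank $n_k$ independent of $\mathbf z_{\pi^*(k)}$. By (F2), $\mathbb E(r_k(\pi^*)-1)^2\le C/n$. Markov's inequality and (4) show that, with probability at least $1-\delta$, the event $\mathcal E$ holds and

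$$\sum_k\psi(r_k(\pi^*))\le\beta^4/256.\tag{10}$$

We work on this event. By Lemma 2, every invalid $\pi$ has an index $k$ with

$$r_k(\pi)\le(1-\beta^2/2)(1+\beta^2/8)\le(1-\beta^2/4)(1-\beta^2/8).\tag{11}$$

**Theorem 1(i).** By (4) and (11), $\psi(r_k(\pi))\ge\beta^4/32$. Since $n_k/n\ge1/2$, Lemmas 1–3 give

$$Q(\pi)\ge Q_0+\frac{\beta^4}{64}-\frac{Cd^2}{n^{3/2}},\qquad Q(\pi^*)\le Q_0+\frac{\beta^4}{256}+\frac{Cd^2}{n^{3/2}}.$$

The sample size ensures $2Cd^2/n^{3/2}\le\beta^4/256$. Thus $Q(\pi)-Q(\pi^*)\ge\beta^4/128$.

**Theorem 1(ii).** Let $\pi$ be valid, $j=\pi(k)$ and $S=S_{k-1}$. Then $\mathbf X_S=\mathbf Z_S(I-B_{SS})^{-1}$, so

$$(W_\pi-B)_{Sj}=(I-B_{SS})(\mathbf Z_S^\top\mathbf Z_S)^{-1}\mathbf Z_S^\top\mathbf z_j.$$

By (F1), the vector multiplying $I-B_{SS}$ has norm at most $C\sqrt{d/n}$. Each row of $I-B_{SS}$ has norm at most $\sqrt\tau$. Outside $S$, column $j$ of both $W_\pi$ and $B$ vanishes. Every entry of $W_\pi-B$ is therefore at most $C\sqrt{\tau d/n}<\beta/2$ in absolute value.

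**Theorem 4.** By the definition of $\hat\sigma^2$, we have $\Lambda(\pi)=\sum_k\psi(r_k/\hat\sigma^2)$. Also, $\hat\sigma^2$ is the geometric mean of the $u_k(\pi^*)$, so $\hat\sigma^2\ge1-\beta^2/8$. For invalid $\pi$, (11) gives $r_k/\hat\sigma^2\le1-\beta^2/4$, and hence $\Lambda(\pi)\ge\beta^4/32$. Finally, $\hat\sigma^2\ge1+\log\hat\sigma^2$ implies

$$\hat\sigma^2\Lambda(\pi^*)=R(\pi^*)-d\hat\sigma^2\le R(\pi^*)-d-d\log\hat\sigma^2=\sum_k\psi(r_k(\pi^*)).$$

By (10), $\Lambda(\pi^*)\le\beta^4/128$. ∎

### B.6 Proof of Theorem 2

We first record a consequence of the decomposition.

**Lemma 5.** *There is an absolute $\varepsilon_0>0$ such that, if $d/n\le\varepsilon_0$ and $d^2/n^{3/2}\le\varepsilon_0$, then on $\mathcal E$ every order with $Q(\pi)\le Q_0+\varepsilon_0$ has all $v_k\in[0.95,1.05]$.*

*Proof.* Lemmas 1–3 give $\psi(r_k)\le C\varepsilon_0$ and $|u_k-1|\le C\sqrt{\varepsilon_0}$. By (4), $v_k=r_k/u_k$ is as close to one as required when $\varepsilon_0$ is small. ∎

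Use the tree of Appendix A. Both $m$ and $\rho$ are of order $d$. Hence the events below hold simultaneously with probability at least $1-C/d$.

**Step 1: Forward orders gain little.** Call an order *forward* if it lists $D$ increasingly and places all of $D$ before all of $K$. Every valid order is forward.

Let $D_j$ be the first $j$ nodes of $D$. By Lemma 4(b) and (8), for all $j$,

$$|\nu(D_j)|\le\frac\rho{\sqrt n},\qquad\max_{T\subseteq H}|\nu(D_j\cup T)-\nu(D_j)|\le\frac{24\rho}{\sqrt n}.$$

Since $|H\cup K|\le6m$, (8) also gives

$$\max_{T\subseteq H\cup K}|\nu(D\cup T)-\nu(D)|\le\frac{72m}{\sqrt n}.$$

In a forward order, a prefix that misses $K$ has the form $D_j\cup T$ with $T\subseteq H$. A prefix that meets $K$ contains $D$, and there are at most $6m$ such prefixes. Therefore

$$\sqrt n\sum_k\nu(S_k)\ge-25d\rho-432m^2\ge-0.05\,dm.$$

By (3), every forward order satisfies

$$Q(\pi)\ge Q_0-0.05\,dm/n^{3/2}.\tag{12}$$

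**Step 2: Reversing the spine is cheap.** Divide the leaves into $m$ numbered pairs and put $p=\rho+2m$. A *backward* order lists:

1. the spine nodes $\ell,\ell-1,\dots,\ell-p+1$, which include all hubs;
2. one leaf from each pair, in pair order;
3. the remaining spine nodes, decreasingly;
4. the remaining leaves, in pair order.

There are $2^m$ backward orders.

Let $s_j=\operatorname{Var}(X_j)$ on the spine, and set $w_0=w_\ell=0$ and $s_0=s_{\ell+1}=1$. Then $s_{j+1}=1+w_js_j$ and $1\le s_j\le4/3$. In a backward order, every leaf has population residual variance one. By the Markov property, spine node $j$ has residual variance $s_j/s_{j+1}$. These ratios telescope, so $f(S_k)\le\log(4/3)$ for all $k$.

The differences $e_j=s_{j+1}-s_j$ satisfy $e_0=0$ and

$$e_j=(w_j-w_{j-1})s_j+w_{j-1}e_{j-1}.$$

Since $w_j\le1/4$, the triangle inequality gives $\|e\|_2\le\frac{16}9\big(\sum_j(w_j-w_{j-1})^2\big)^{1/2}$. The sum on the right is at most $2\beta^4+1/(8\rho)$. Hence

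$$\sum_k(v_k-1)^2\le\|e\|_2^2\le8\beta^4+\frac1{2\rho}.$$

By Lemma 4(c) and a union bound, all backward orders have $\sum_k\psi(u_k)\le24d/n$, except with probability $e^{-d}$. By (6), they all satisfy

$$\sum_k\psi(r_k)+\frac1n\sum_kf(S_k)\le\frac{73d}n+16\beta^4+\frac1\rho\le0.01\,\frac{dm}{n^{3/2}}.\tag{13}$$

For the last inequality, the hypothesis $n\le cd^{4/3}\beta^{-8/3}$ gives $\beta^4\le c^{3/2}d^2/n^{3/2}$. Since $\beta^4\ge1/d$, it also gives $n\le cd^2$, and so $d/n\le\sqrt c\,d^2/n^{3/2}$. Finally, $1/\rho\le C/d\le C\beta^4$. It therefore suffices to take $c$ small.

**Step 3: One backward order gains much more.** Construct $\pi^b$ by choosing from each successive pair the leaf with the smaller residual sum of squares on the current prefix.

Reveal the first $p$ columns, then the pairs one at a time, then the remaining spine columns in decreasing order. Given the past, the two candidates for position $k$ have independent $\chi^2_{n_k}$ residual sums, because their parents are already in the prefix. Given the past, each spine column is Gaussian, with mean in the span of the prefix and covariance $v_kI$.

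Thus $u_1,\dots,u_{d-m}$ are independent along $\pi^b$. At a spine position, $u_k\sim\chi^2_{n_k}/n_k$. At a chosen leaf, $u_k$ is the minimum of two independent variables $U,U'$ with this law.

We have $\mathbb E(U-U')^2=4/n_k$ and $\mathbb E(U-U')^4=48/n_k^2+96/n_k^3\le64/n_k^2$. By Hölder's inequality,

$$\mathbb E|U-U'|\ge\frac{(\mathbb E(U-U')^2)^{3/2}}{(\mathbb E(U-U')^4)^{1/2}}\ge\frac1{\sqrt n}.$$

So $\min(U,U')$ has mean at most $1-1/(2\sqrt n)$. Its variance is at most $8/n$. Since $\log u\le u-1$, Chebyshev's inequality gives

$$\sum_{k=p+1}^{p+m}\log u_k\le-\frac m{4\sqrt n},$$

except with probability $128/m$. By Lemma 4(b), all partial sums of $\log u_k$ over spine positions are at most $\rho/\sqrt n$. Therefore

$$\sqrt n\,\nu(S_k)\le\rho-m/4\qquad(p+m\le k\le d-m).$$

This covers at least $d/2$ prefixes.

At most $5m$ prefixes remain. Those with $k\le p$ satisfy $\sqrt n\,\nu(S_k)\le\rho$. Each of the others is a set of leaves joined to one of two fixed sets $F$, namely $S_p$ or the whole spine. Lemma 4(b) gives $\sqrt n|\nu(F)|\le\rho$ for both. Then (8) gives $\sqrt n\,\nu(S_k)\le\rho+24m$. Summing over $k$,

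$$\sqrt n\sum_k\nu(S_k)\le d\rho-dm/8+120m^2\le-0.11\,dm.$$

Together with (3) and (13), this yields

$$Q_{\min}\le Q(\pi^b)\le Q_0-0.1\,dm/n^{3/2}.\tag{14}$$

Comparing (12) with (14) proves (i). It also shows that no minimizing order is forward.

**Step 4: Almost all edges are misordered.** Suppose $n\ge Cd^{4/3}$, and let $\hat\pi$ be a minimizing order. By (14) and Lemma 5, all $v_k(\hat\pi)\in[0.95,1.05]$. This excludes two patterns.

(a) *A node cannot follow both its parent and a child attached with weight $1/2$.* Its variance given those two nodes would be $(1+1/4)^{-1}=0.8$, and further conditioning cannot increase it.

(b) *If $i-1,i,i+1\in D$, then $i$ cannot precede both neighbors.* Otherwise its residual variance would be at least its variance given all nodes except $i-1,i,i+1$. By the Markov property, this is

$$\operatorname{Var}(X_i\mid X_{i-2},X_{i+2})=\Big(\frac1{1+w_{i-1}}+\frac{w_iw_{i+1}}{1+w_{i+1}}\Big)^{-1}=\frac1{0.85}>1.05.$$

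If $\hat\pi$ respected the first edge within $D$, then (a) would propagate this to every edge within $D\cup K$, making $\hat\pi$ forward. So the first edge is reversed. By (b) and induction, all edges within $D$ are reversed. Their number is $d-4m-2\rho-1\ge0.99d$. ∎

### B.7 Proof of Theorem 3

Put $\gamma=(4\sqrt\pi\,\kappa^{3/2})^{-1}$, so that $\kappa<\kappa_*$ exactly when $\gamma>\Delta(\beta)$. Call an order *tame* if it respects every edge except possibly $\ell\to o$. Let $t\in\{0,\dots,\ell\}$ be the number of path nodes after $o$. The valid orders are the tame orders with $t=0$. All $o_P$ terms below are uniform over tame orders.

**Step 1: The population cost.** We have $a_j=\operatorname{Var}(X_o\mid X_1,\dots,X_{\ell-j})$. In a tame order, $o$ has residual variance $a_t$. For $j<t$, node $\ell-j$ has residual variance $a_j/a_{j+1}$. To see this, factor the determinant of the covariance of $(X_{\ell-j},X_o)$, given the earlier path nodes, in both orders. All other residual variances equal one. Thus $f(S_k)\le\log a_\infty$, and

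$$\sum_k\psi(v_k)=\Delta_t:=\psi(a_t)+\sum_{j<t}\psi(a_j/a_{j+1}).$$

The sequence $\Delta_t$ increases strictly from $\Delta_0=0$ to $\Delta(\beta)$.

By Lemma 4(c) and a union bound over all $d!$ orders, $\sum_k\psi(u_k)=O_P(d\log d/n)=o_P(1)$. By (4), $\sum_k(u_k-1)^2=o_P(1)$, while $\sum_k(v_k-1)^2$ is bounded. Now (3), (5), Cauchy–Schwarz and $d/n\to0$ give

$$Q(\pi)=Q_0+\Delta_t+\frac1n\sum_k\nu(S_k)+o_P(1).\tag{15}$$

**Step 2: Linearizing the noise.** For a leaf $j$, put $\xi_j=\|\mathbf z_j\|^2/n-1$. A tame prefix has the form $F\cup T$. Here $F$ is an initial segment of the path, possibly together with $o$, and $T$ is a set of leaves, empty unless $o\in F$. We claim that, uniformly,

$$\nu(F\cup T)=\sum_{j\in T}\xi_j+o_P(d/\sqrt n).\tag{16}$$

The sets $F$ form two nested chains. Lemma 4(b) with $y=d^{3/4}$ gives $\max_F|\nu(F)|=o_P(d/\sqrt n)$.

Fix $F\ni o$ and $T$, and list $T$ after $F$. If leaf $j$ is in position $k$, then

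$$u_k=(1+\xi_j)\Theta_j,\qquad\Theta_j=\frac n{n_k}\cdot\frac{\|\Pi\mathbf z_j\|^2}{\|\mathbf z_j\|^2},$$

where $\Pi$ is a projection of rank $n_k$ determined by the earlier columns. Given those columns, $\Theta_j$ has a fixed law and is independent of $\xi_j$, because the direction and norm of a standard Gaussian vector are independent. Hence the $\Theta_j$ are independent, and

$$\log\mathbb E\Theta_j^\lambda=\varphi_{n_k}(\lambda)-\varphi_n(\lambda).$$

This function vanishes at $0$ and $1$. By the series in (7), its second derivative lies in $[0,Cd/n^2]$ for $|\lambda|\le n/8$. It is therefore at most $C$ at $\lambda=\pm n/\sqrt d$. Markov's inequality gives

$$\mathbb P\Big(\Big|\sum_{j\in T}\log\Theta_j\Big|>Cd^{3/2}/n\Big)\le2e^{-2d}.$$

We may take a union bound over the at most $2^d$ pairs $(F,T)$. Also,

$$\sum_j|\log(1+\xi_j)-\xi_j|=\sum_j\psi(1+\xi_j)=O_P(d/n).$$

Both errors are $o_P(d/\sqrt n)$, which proves (16).

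**Step 3: Optimizing the leaves.** By (15) and (16),

$$Q(\pi)=Q_0+\Delta_t+\frac1n\sum_{\text{leaves }j}(b_j+b_j')\xi_j+o_P(1).$$

Here $b_j$ counts the leaves at or after $j$, and $b_j'\in[0,t]$ counts the path nodes after $j$.

For fixed $t$, sort the leaves by increasing $\xi_j$. Put those with $\xi_j<0$ immediately after $o$, and put the rest at the end. This minimizes $\sum_jb_j\xi_j$ and $\sum_jb_j'\xi_j$ simultaneously. The first minimum does not depend on $t$. The second equals $-t\sum_j\max(-\xi_j,0)$.

The variables $\sqrt{n/2}\,\xi_j$ are independent, have variance one and are asymptotically standard normal. Uniform integrability and Chebyshev's inequality give

$$\sum_j\max(-\xi_j,0)=(1+o_P(1))\frac d{2\sqrt{\pi n}}.$$

Let $Q^{(t)}$ be the best score of a tame order with parameter $t$. Uniformly in $t$,

$$Q^{(t)}-Q^{(0)}=\Delta_t-\gamma t/\ell+o_P(1).\tag{17}$$

If $\gamma>\Delta(\beta)$, taking $t=\ell$ proves (i).

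**Step 4: Recovery above the threshold.** Suppose $\gamma<\Delta(\beta)$, and choose $t_0$ with $\Delta_{t_0}>\gamma$. The right side of (17) is at least $\Delta_{t_0}-\gamma-o_P(1)$ for $t\ge t_0$. It is at least $\Delta_1-o_P(1)$ for $1\le t<t_0$. So with probability tending to one, every best tame order is valid.

It remains to show that minimizing orders are tame. By (15) and Lemma 3, with probability tending to one,

$$Q_{\min}\le Q^{(0)}\le Q_0+Cd^2/n^{3/2}+o_P(1).$$

Here $d^2/n^{3/2}\to4\sqrt\pi\,\gamma<4\sqrt\pi\,\Delta(\beta)=O(\beta^4)$. For small $\beta$, Lemma 5 therefore shows that every minimizing order has all $v_k\ge0.95$.

Since $\operatorname{Var}(X_1\mid X_2)=0.8$, node 1 precedes node 2. Pattern (a) of Section B.6 then forces the whole path to be increasing. Finally, the variance of $X_o$ given any one leaf is $(1/a_\ell+1/4)^{-1}$, which is below $0.9$ for small $\beta$. So $o$ precedes every leaf, and the order is tame. ∎

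### B.8 Proof of Proposition 1

Take $d-2$ independent Gaussian source nodes, with data matrix $\mathbf X_0$, and two further nodes $a,b$. Draw $\theta_a,\theta_b$ independently from $\mathcal N(0,t^2I_{d-2})$, and set

$$\mathbf x_a=\mathbf X_0\theta_a+\mathbf z_a,\qquad\mathbf x_b=\mathbf X_0(\theta_b-\theta_a)+\mathbf x_a+\mathbf z_b.$$

This defines a mixture of models containing the edge $a\to b$. Exchanging $a$ and $b$ defines a second mixture, containing $b\to a$. As $t\to\infty$, the sampled model belongs to $\mathcal M(d,\beta)$ with probability tending to one.

Since $n\le d-2$, the matrix $\mathbf X_0\mathbf X_0^\top$ is almost surely nonsingular. Under either mixture, given $\mathbf X_0$, the pair $(\mathbf x_a,\mathbf x_b)/t$ is centered Gaussian with covariance tending to $I_2\otimes\mathbf X_0\mathbf X_0^\top$. By dominated convergence, the total variation distance between the mixtures tends to zero.

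A valid output must place $a$ before $b$ under the first mixture, and $b$ before $a$ under the second. The two success probabilities therefore sum to at most $1+o(1)$. Hence the infimum of the success probability over the Gaussian models in $\mathcal M(d,\beta)$ is at most $1/2$. ∎
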